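# A LOWER BOUND FOR THE GENERALIZED CHANCE CONSTRAINT PROGRAMMING PROBLEM WITH A WELL CONDITIONED COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the time needed to solve the problem of Ishii, Nishida and Nanbu, in which the probability level of a normal chance constraint is a variable with price λ. There is one budget constraint, and the condition number of the covariance matrix is at most a fixed κ > 1. The problem is NP-hard for every such κ. Under the strong exponential time hypothesis, its value cannot be found within ε in time $(\lambda/\varepsilon)^{\gamma_0}$ times a polynomial in the input length, for any $\gamma_0$ below

$$\gamma(\kappa)=\frac{1}{2+\frac4\pi\arctan\kappa^{-1/2}}.$$

An algorithm with exponent γ(κ) shows that this bound is best possible.

## 1. Introduction

Kataoka [8] minimized a quantile of a normally distributed cost at a prescribed level α > 1/2, which is a convex problem. Ishii, Nishida and Nanbu [7] let α vary and rewarded it at a price λ. Their algorithm visits bases of a parametric quadratic program and compares the solutions of a necessary condition. They proved that it is finite, and named the absence of a sufficient condition as a difficulty.

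Related problems are better understood. Quadratic programming with one negative eigenvalue is NP-hard [15] (see [19] for the simplex), and can be approximated with $O(\varepsilon^{-1/2})$ convex subproblems [17] (see [3] for the Turing model). Parametric quadratic programs may have exponentially many pieces [4, 11], while $O(\varepsilon^{-1/2})$ points approximate a regularization path [11, 14]. We know of no lower bound on the running time for the problem of [7].

This paper gives one, for a single budget constraint and a covariance matrix of condition number at most κ. The problem is NP-hard however close κ > 1 is to one. Under the strong exponential time hypothesis (SETH), the best exponent of λ/ε is exactly γ(κ), which increases from 1/3 to 1/2. The bound concerns all deterministic algorithms, whether or not they follow the parametric path.

The proof must place $2^N$ truth assignments on the efficient frontier of a much smaller, well conditioned problem. It must also make this frontier follow a transcendental level curve of the objective function very closely. Both tasks are done by networks of absolute value operations. We borrow van Bokhoven's absolute value form of a complementarity problem (see [12]), reverse mode differentiation, and the approximation of polynomials by iterated sawtooth functions [18]. The upper bound uses a quantitative form of the Bourdaud–Meyer theorem [2, 13]. The number $\frac4\pi\arctan\kappa^{-1/2}$ is also known as the Hölder exponent of Piccinini and Spagnolo [16] for isotropic elliptic equations in the plane.

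Section 2 states the problem and Section 3 reduces it to one variable. Section 4 converts networks into covariance matrices, and Section 5 builds two networks. Section 6 proves the lower bound and Section 7 gives the algorithm. An example and concluding remarks follow in Sections 8 and 9.

## 2. Problem Formulation

A prime denotes transposition and a dot differentiation. The symbols $|u|$ and $u_+$ are understood componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $c$ have distribution $N(\bar c,V)$, where $\bar c\ge0$ and $V$ is positive definite, and let λ > 0.

$$\underline{\mathrm P}:\quad\text{Minimize } f-\lambda\alpha\quad\text{subject to}\quad \mathrm{Prob}\{c'x\le f\}\ge\alpha,\quad x\in S,\quad 1\ge\alpha>\tfrac12,$$

where $S=\{x\in\mathbb R^n\mid \mathbf 1'x\ge1,\ x\ge0\}$.

Let $F$ and $\varphi$ be the standard normal distribution function and density. With $q=F^{-1}(\alpha)$, P becomes the minimization over $q>0$ of

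$$g(q)=\min_{x\in S}\{\bar c'x+q\sqrt{x'Vx}\}-\lambda F(q).\tag{2.1}$$

A local minimizer of $g$ and its optimal $x$ satisfy the necessary condition $\lambda\varphi(q)=\sqrt{x'Vx}$ of [7].

Fix κ > 1.

**P(κ):** Given rational $\bar c,V,\lambda$ and $0<\varepsilon\le\lambda/4$, where the ratio of the largest to the smallest eigenvalue of $V$ is at most κ, find a number within ε of the infimum of P.

Let $L$ be the binary length of the input, including ε, and put $\Lambda=\lambda/\varepsilon$. Define

$$s_\kappa=\frac2\pi\arctan\kappa^{-1/2},\qquad \nu_\kappa=\frac12-s_\kappa,\qquad \rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\frac{\pi\nu_\kappa}2.$$

Then $\gamma=\gamma(\kappa)$ satisfies $1/\gamma=2+2s_\kappa=3-2\nu_\kappa$.

SETH [6] asserts that for every β > 0 there is a $k$ such that $k$-SAT with $N$ variables has no deterministic $O(2^{(1-\beta)N})$ time algorithm.

## 3. Subproblems $Q^f$

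For each real $f$, consider

$$\underline{Q^f}:\quad\text{Maximize }(f\mathbf 1-\bar c)'z-\tfrac12z'Vz\quad\text{subject to } z\ge0.$$

Its solution $z(f)$ is characterized by the Kuhn–Tucker condition

$$y=Vz+\bar c-f\mathbf 1\ge0,\qquad z\ge0,\qquad y'z=0.\tag{3.1}$$

Let $v(f)$ be the optimal value, $q(f)=\sqrt{z'Vz}$ and $f_0=\min_i\bar c_i$. The following properties are proved in Appendix 1.

**Property (i)** $z$ and $y$ are continuous and piecewise affine, with finitely many pieces. The function $v=q^2/2$ is convex and $C^1$, and $\ddot v=\dot z'V\dot z$ on each piece.

**(ii)** $q(f)$ vanishes for $f\le f_0$ and increases strictly to infinity for $f>f_0$.

**(iii)** For $f>f_0$, the point $x=z/\mathbf 1'z$ attains the minimum in (2.1) at $q=q(f)$, and

$$g(q(f))=G(f)\triangleq f-\lambda F(q(f)).$$

Hence the infimum of P is $\inf_{f>f_0}G(f)$.

**(iv)** For $a<b$,

$$\mathrm{gap}[a,b]\triangleq z(a)'y(b)+z(b)'y(a)=\frac12\int_a^b\!\!\int_a^b(\dot z(t)-\dot z(u))'V(\dot z(t)-\dot z(u))\,dt\,du.$$

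Properties (i) and (iv) hold with any affine vector $p(f)$ in place of $f\mathbf 1-\bar c$. In that case $\ddot v\le\|V^{-1}\|\,\|\dot p\|^2$.

## 4. Networks and Covariance Matrices

A *network* with $d$ *units* consists of a $d\times d$ matrix $W$ with $\|W\|<1$ and a symmetric $d\times d$ matrix $H$, its *load*. For an input $\ell\in\mathbb R^d$, the *state* $u$, the *reaction* $r$ and the *energy* $E$ are defined by

$$u=W|u|+\ell,\qquad r=W'\Sigma r+H|u|,\qquad E=\tfrac12|u|'H|u|,\tag{4.1}$$

where $\Sigma=\mathrm{diag}(\mathrm{sign}\,u)$ and sign 0 = 0. The contraction principle gives unique $u$ and $r$. Where the signs are locally constant, the equation for $r$ is the chain rule for $E$, read backward.

We say that the *stress* is at most Ξ if $\|H\|\le\Xi$ and $|r|\le\Xi|u|$ for all inputs under consideration. Multiplying $H$ by a number multiplies $r$ and $E$ by that number.

Put

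$$\tilde W=\frac12\begin{pmatrix}H+W+W'&H+W-W'\\H-W+W'&H-W-W'\end{pmatrix},\qquad\tilde\ell=\binom{\ell}{-\ell}.$$

**Theorem 1.** Let $\|W\|+\|H\|\le\rho<1$, $R=(I+\tilde W)^{-1}$ and $V_0=2R-I$. Then $V_0$ is symmetric, with eigenvalues in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$. For every input at which $|r|\le|u|$,

$$\max_{\zeta\ge0}\{\tilde\ell'R\zeta-\tfrac12\zeta'V_0\zeta\}=E+\tfrac14\tilde\ell'R\tilde\ell.\tag{4.2}$$

**Proof:** $\tilde W$ is orthogonally similar to $\begin{pmatrix}H&W'\\W&0\end{pmatrix}$. So it is symmetric with norm at most ρ, which gives the first assertion.

Let $\tilde u=(r+u,\ r-u)$. Since $|r|\le|u|$, we have $|\tilde u|=(|u|+\Sigma r,\ |u|-\Sigma r)$, and (4.1) becomes $\tilde u=\tilde W|\tilde u|+\tilde\ell$. For $\zeta=\tilde u_+$ this gives

$$2R\zeta=|\tilde u|+R\tilde\ell,\qquad V_0\zeta-R\tilde\ell=(-\tilde u)_+.$$

Thus ζ satisfies the Kuhn–Tucker condition. The maximum is

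$$\tfrac12\tilde\ell'R\zeta=\tfrac12\ell'\Sigma r+\tfrac14\tilde\ell'R\tilde\ell,$$

and $\ell'\Sigma r=|u|'(r-W'\Sigma r)=2E$. □

Next we construct a network which subdivides an interval with little loss of amplitude. Let $0<\nu<1/2$ be rational, let $B\ge2$ be an integer, and put $M=B^{3/2-\nu}$. For $0\le t\le B$, let $h(t)$ have components $h_k(t)=(1-|t-k|)_+$, $k=0,\dots,B$.

**Property (v)** There are a continuous map $w:[0,B]\to\mathbb R^{4B}$ and rational matrices $W_0,Z$ such that $w-W_0|w|$ and $h-Z|w|$ are affine with rational coefficients, and

$$\|W_0\|\le\tan\frac{\pi\nu}2,\qquad\|Z\|\le3,\qquad\|w(t)\|\le8M.$$

Each $|w_j(t)|$ is at least a positive constant times $\mathrm{dist}(t,\mathbb Z)$. (See Appendix 2.)

The parameters are chosen in the following order.

1. Take a rational $\nu\in(0,\nu_\kappa)$ and an integer $K\ge2$.
2. Take a rational $\eta\in(0,1)$ such that
$$\rho\triangleq\tan\frac{\pi\nu}2+(63\sqrt{12K}+3)\eta<\rho_\kappa.$$
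3. Take a large power $B$ of 4 for which $M$ is an integer and
$$K2^KB^{-3}\le\mu^2/2,\qquad\text{where }\mu\triangleq\eta^3/M.\tag{4.3}$$

The last step is possible since $\mu^2=\eta^6B^{-3+2\nu}$. Note that $\mu\le1/B$. In Sections 4–6, $C$ denotes positive constants which may depend on the fixed parameters.

A *pattern* is a rational vector $p\in[0,1]^{B+1}$ without two consecutive nonzero entries. Let $U$ consist of $B+1$ columns of a Hadamard matrix of order $4B$, divided by $\sqrt{4B}$. A *block* has at most $12K$ patterns and the following units.

- Two *input units* have values $\xi=\omega(1-\tau,\tau)$, where $\omega\ge0$ and $0\le\tau\le1$. Put $t=B\tau$.
- The *core units* have values $\eta M^{-1}\omega\,w(t)$.
- For each pattern $p$, the *merging units* have values $\eta^2M^{-1}\omega\,U\,\mathrm{diag}(p)\,h(t)$.

At most one component of $\mathrm{diag}(p)h(t)$ is nonzero, so the $4B$ merging units of $p$ have equal absolute values. The sum of these, multiplied by $\eta/\sqrt{4B}$, is the *output*

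$$\mu\,\omega\,p'h(t).\tag{4.4}$$

Adding the functions $p_kh_k$ directly could cost a factor of order $\sqrt B$ in norm. The merging units avoid this loss.

We verify that these values solve the state equation. For affine $a(t)$ we have $\omega a(t)=\xi_1a(0)+\xi_2a(B)$. By Property (v), the core values are therefore $W_0$ times their absolute values, plus a matrix of norm at most $23\eta$ times ξ. Likewise, $\eta M^{-1}\omega h(t)$ is a linear function, of norm at most 39, of the absolute values of the input and core units. So all merging units of the block are obtained by a matrix of norm at most $39\sqrt{12K}\,\eta$. The outputs are obtained from them by a matrix of norm η.

Join blocks into a forest, using each output as at most one input unit of a child. The inputs of the roots are supplied by ℓ, whose other components are zero. Each of the four kinds of connection above forms a block diagonal matrix, up to permutations. Hence, at any depth,

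$$\|W\|\le\tan\frac{\pi\nu}2+63\sqrt{12K}\,\eta=\rho-3\eta.\tag{4.5}$$

Loads are attached by the following rule, which is read directly from (4.1).

**Property (vi)** Let $l_i=j_i'|u|$ be linear forms in the absolute values of existing units, and let $\beta_i$ be numbers. Add *load units* with values $u_i=\eta_1l_i$, where $\eta_1>0$, and add the quadratic form $\sum\beta_i\eta_1^{-1}l_i|u_i|$ to the energy. The added energy equals $\sum\beta_il_i|l_i|$. The new units have reactions $\beta_i\eta_1^{-2}u_i$. On the old units, the right side of the reaction equation gains the gradient $2\sum\beta_i|l_i|j_i$.

We always take $\eta_1$ so small that the load units add at most η to $\|W\|$.

## 5. Networks for Polynomials and Formulas

For $3\le i\le K$, put

$$\psi_i(\tau)=\tau^i-(2-\tfrac i2)\tau^2-2(i-2)(\tau-\tfrac12)_+^2.$$

Both $\psi_i$ and $\dot\psi_i$ vanish at 0 and 1.

**Theorem 2.** For $3\le i\le K$ and $D\ge1$, there is a network with at most $C(6K)^D$ units, $\|W\|\le\rho-\eta$ and stress at most $C$, whose energy at the root input $\omega(1-\tau,\tau)$ is $\omega^2e_{i,D}(\tau)$. The function $e_{i,D}$ is $C^1$, vanishes with its derivative at 0 and 1, and satisfies

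$$|e_{i,D}-\psi_i|\le C(\mu^2/2)^D\quad\text{on }[0,1].$$

**Proof:** **(Construction)** Put $\Delta=2^KB^{-3}$. On the cell $k\le t\le k+1$, the function $\psi_i(\tau)$ is a polynomial in $t-k$. For $3\le j\le i$ its coefficient of degree $j$ is $a_{ijk}=\binom ijk^{i-j}B^{-i}\in[0,\Delta]$. Therefore

$$\psi_i(\tau)=Y_i(\tau)+\sum_{j=3}^i a_{ijk}\,\psi_j(t-k)\qquad(k\le t\le k+1),\tag{5.1}$$

where $Y_i$ is a $C^1$ quadratic spline with knots at multiples of $1/(2B)$. It vanishes with its derivative at 0 and 1.

The function $\omega^2Y_i(\tau)$ is a quadratic form in ξ plus a combination of terms $l|l|$, with $l=\xi_2-k\omega/(2B)$. Give the root block this energy by Property (vi).

If $D>1$, attach children as follows. Put $p_k^\pm=(1\pm a_{ijk}/\Delta)/2$, so that $a_{ijk}=\Delta((p_k^+)^2-(p_k^-)^2)$. For each $j$, each sign, and each residue class $\mathcal C$ of $\{0,\dots,B-1\}$ modulo 3, take the network for $(j,D-1)$. Multiply its load by $\pm\Delta/\mu^2$, and give it the input

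$$X=\mu\omega\Big(\sum_{k\in\mathcal C}p_k^\pm h_k(t),\ \sum_{k\in\mathcal C}p_k^\pm h_{k+1}(t)\Big).$$

This uses at most $6K$ children and $12K$ patterns.

**(Energy)** On a cell $k\in\mathcal C$ we have $X=\mu\omega p_k^\pm(k+1-t,\ t-k)$. On every other cell a component of $X$ is zero, and the child has zero energy. With $e_{j,0}=0$, it follows that

$$e_{i,D}(\tau)=Y_i(\tau)+\sum_{j=3}^i a_{ijk}\,e_{j,D-1}(t-k).\tag{5.2}$$

Smoothness and the end conditions follow by induction. Comparison with (5.1) bounds the error by $C(K\Delta)^D$, and $K\Delta\le\mu^2/2$ by (4.3).

**(Stress)** Since $K\Delta B^2\le1/2$, (5.2) gives $|\ddot e_{i,D}|\le C$ uniformly in $D$. Each block's load involves only its own units, and all load multipliers have modulus at most one. Hence $\|H\|\le C$, and the energy of every subtree satisfies

$$\|\nabla E(\xi)\|\le C\min(\xi_1,\xi_2).\tag{5.3}$$

We claim that the reaction on the input units of a subtree is $\nabla E(\xi)$. The term $\omega^2Y_i$ contributes its gradient by Property (vi). For the children we use induction. A child with $\min(X_1,X_2)=0$ has zero input reaction by (5.3). It also contributes zero to $\nabla E(\xi)$, because $X$ is Lipschitz in ξ. If $X>0$, then $\omega>0$ and $t\notin\mathbb Z$. All core units and all merging units leading to this child are then nonzero, and the chain rule applies. This proves the claim.

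It remains to check $|r|\le C|u|$. For input units this is (5.3), and for load units it is Property (vi). The input reaction of a child is at most

$$C\min(X_1,X_2)\le C\omega\,\mathrm{dist}(t,\mathbb Z).$$

The merging units for $X_1$ and $X_2$ have absolute values proportional to $X_1$ and $X_2$, so the left side suffices for them. Since $\|W_0\|<1$, the core reactions are at most $C\omega\,\mathrm{dist}(t,\mathbb Z)$. This suffices by the last part of Property (v). □

Define $m$ by $2^m=B/4$.

**Theorem 3.** Let Φ be a conjunctive normal form with $N=mD$ variables and $N_c$ clauses. There is a network with at most $C(N+N_c)$ units, $\|W\|\le\rho-\eta$ and stress polynomial in $N+N_c$, whose energy $e_\Phi(\tau)$ at the root input $(1-\tau,\tau)$ has the following form. The assignments correspond to $2^N$ disjoint closed intervals in $(0,1)$. The function $e_\Phi$ vanishes outside the interiors of the intervals of satisfying assignments, and equals $\frac32\mu^{2D}$ at their midpoints.

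**Proof:** **(Construction)** Let $\mathcal C=\{1,5,\dots,B-3\}$. Form a chain of $D$ blocks with inputs $\xi^0=(1-\tau,\tau),\xi^1,\dots,\xi^{D-1}$, where

$$\xi^{j+1}=\mu\omega_j\Big(\sum_{k\in\mathcal C}h_k(t_j),\ \sum_{k\in\mathcal C}h_{k+1}(t_j)\Big).$$

The vector $\xi^D$ is the output of the last block. Give each block $m$ variables of Φ, and identify $\mathcal C$ with their assignments.

We have $\xi^{j+1}>0$ exactly when $\omega_j>0$ and $t_j\in(k,k+1)$ for some $k\in\mathcal C$. In that case $\omega_{j+1}=\mu\omega_j$ and $\tau_{j+1}=t_j-k$. Thus $\xi^D>0$ on $2^N$ open intervals with disjoint closures, one for each assignment.

Moreover, $\xi^{j+1}\ne0$ implies $\xi^j>0$ and $t_j\in(k-1,k+2)$ for a unique $k\in\mathcal C$. So whenever $\xi^D\ne0$, an assignment is determined, and $\omega_j=\mu^j$ for $j<D$.

To a literal belonging to block $j$, associate the signal

$$\mu^{D-j}\omega_j\sum_k(h_{k-1}+h_k+h_{k+1}+h_{k+2})(t_j),$$

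summed over the $k\in\mathcal C$ which make it true. When $\xi^D\ne0$, this is $\mu^D$ times its truth value. For each clause, let $o$ be the sum of its literal signals minus $\mu^D\omega_0/2$, and add a unit with value $\eta_2o$. An inverse polynomial $\eta_2$ makes these units add at most η to $\|W\|$.

Put $\Pi=\sum(|o|-o)\ge0$, summed over the clauses. When $\xi^D\ne0$, Π is $\mu^D$ times the number of false clauses. Define

$$X=(\xi_1^D-\Pi,\ \xi_2^D+\Pi),\qquad l_i=3X_2-i(X_1+X_2).$$

These are linear in the absolute values of the units, with polynomially bounded coefficients. By Property (vi), with an inverse polynomial $\eta_1$, attach the energy

$$\Omega(X)=\frac12\sum_{i=0}^3(-1)^i\binom3i\,l_i|l_i|.$$

**(Energy)** Always $X_1+X_2\ge0$. Unless $X>0$, the $l_i$ are all nonnegative or all nonpositive. Then Ω and ∇Ω vanish, being third differences of quadratics in $i$.

If $X>0$, then $\Pi<\xi_1^D\le\mu^D$. Hence $\Pi=0$, $X=\xi^D$, and the assignment satisfies Φ. At the midpoint of the interval of a satisfying assignment, $X=\mu^D(\frac12,\frac12)$ and $\Omega=\frac32\mu^{2D}$.

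**(Stress)** The load units are covered by Property (vi). All other reactions vanish unless $X>0$. In that case $\|\nabla\Omega\|\le C\min(X_1,X_2)$, since ∇Ω is Lipschitz. As $\|W\|\le\rho$, these reactions are at most a polynomial times $\min(X_1,X_2)$. On the other hand,

$$\min_i\xi_i^{j+1}=\mu\omega_j\,\mathrm{dist}(t_j,\mathbb Z)\le\mu B\min_i\xi_i^j\le\min_i\xi_i^j.$$

So every unit of the chain has absolute value at least $\min(X_1,X_2)/C$. Every clause unit has absolute value at least $\eta_2\mu^D/2$. The stress is therefore polynomial. □

## 6. Lower Bound for P

**Theorem 4.** Let κ > 1 be fixed.

(a) P(κ) is NP-hard.

(b) If SETH holds and $\gamma_0<\gamma(\kappa)$, no deterministic algorithm solves P(κ) in time $\Lambda^{\gamma_0}L^{O(1)}$.

(c) For infinitely many $n$, there is an instance of P(κ) in which $g$ has at least $2^{n/C}$ local minimizers, where $C$ depends only on κ.

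**Proof:** Let Φ have bounded clause width and no repeated clauses. Pad it to $N=mD$ variables. The notation $o(\cdot)$ refers to $N\to\infty$, and $N$ is assumed large.

**(The level curve)** Fix a rational $q_0>0$ and put

$$\lambda_0=1/\varphi(q_0),\qquad f_1=1+q_0,\qquad G_0=f_1-\lambda_0F(q_0).$$

For $G_0+\lambda_0/2<f<G_0+\lambda_0$, define $q_*(f)>0$ by $f-\lambda_0F(q_*(f))=G_0$, and put $v_*=q_*^2/2$. Then

$$q_*(f_1)=q_0,\qquad\dot q_*(f_1)=1,\qquad\ddot q_*=q_*\dot q_*^2.$$

Thus all derivatives of $v_*$ are nonnegative, and they are rational at $f_1$. The Taylor polynomial of degree $K$ at $f_1$ is

$$v_K(f)=\tfrac12(f-1)^2+\tfrac12q_0^2(f-f_1)^2+\sum_{i=3}^Kb_i(f-f_1)^i,\qquad b_i\ge0.$$

The function $q_*$ is strictly convex, with tangent $f-1$ at $f_1$. Consequently, for some constant $C_1$,

$$v_*(f)\ge\tfrac12(f-1)^2+(f-f_1)^2/C_1\qquad(1-1/C_1\le f\le f_1).\tag{6.1}$$

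**(The value function)** Take the disjoint union of the networks of Theorem 2, for $3\le i\le K$, and the network of Theorem 3. Let it have $d$ units. Put $\theta=1/\lceil C_0\sqrt d\,\rceil=o(1)$, where the constant $C_0$ is fixed below. Choose an inverse polynomial $\eta_\Phi$ such that multiplying the load of the formula network by $\eta_\Phi$ reduces its stress to at most η.

We shall choose a rational δ > 0 satisfying

$$\delta\le\theta^7,\qquad\delta^{K+1}=o(\varepsilon_0),\qquad\text{where }\varepsilon_0\triangleq\eta_\Phi\theta^6\delta^2\mu^{2D}.\tag{6.2}$$

Put $f_2=f_1+\delta$ and $\tau=(f-f_1)/\delta$. Give every root the input $\theta^3(f_2-f,\ f-f_1)$. Multiply the load of network $i$ by $b_i\delta^{i-2}\theta^{-6}=O(\theta)$, and that of the formula network by $\eta_\Phi$. The stress on $[f_1,f_2]$ is now at most η, so Theorem 1 applies.

Let $v_0(f)$ be the left side of (4.2), for all real $f$. It is $C^1$, with $0\le\ddot v_0\le C\theta^6$. On $[f_1,f_2]$ it equals

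$$\sum_ib_i\delta^ie_{i,D}(\tau)+\eta_\Phi\theta^6\delta^2e_\Phi(\tau)$$

plus a rational quadratic in $f$ with coefficients $O(\theta^6)$.

Put $b_0=\sum_{i=3}^K2(i-2)b_i\delta^{i-2}\ge0$ and

$$\tilde v(f)=v_0(f)+b_0(f-f_1-\tfrac\delta2)_+^2+\theta^4(f_2-f)_+^2+A_1(f-f_3)_+^2+A_2(f-f_1)_+^2.\tag{6.3}$$

We determine $A_1,A_2,f_3$ so that, on $[f_1,f_2]$,

$$\tilde v=v_K+\sum_ib_i\delta^i(e_{i,D}-\psi_i)+\eta_\Phi\theta^6\delta^2e_\Phi.\tag{6.4}$$

By the definition of $\psi_i$, this requires $A_1(f-f_3)^2+A_2(f-f_1)^2$ to equal

$$\tfrac12(f-1)^2+\tfrac12q_0^2(f-f_1)^2-\theta^4(f_2-f)^2$$

plus a known quadratic with coefficients $O(\theta^6)$. Write the total as $k_0+k_1(f-f_1)+k_2(f-f_1)^2$. The solution is rational:

$$f_3=f_1-\frac{2k_0}{k_1}\to1,\qquad A_1=\frac{k_1^2}{4k_0}\to\frac12,\qquad A_2=k_2-A_1\to\frac{q_0^2}2.$$

By Theorem 2, (6.2), (6.4) and $2^{-D}=o(\eta_\Phi)$,

$$\tilde v=v_*+\varepsilon_0\mu^{-2D}e_\Phi+o(\varepsilon_0)\quad\text{uniformly on }[f_1,f_2].\tag{6.5}$$

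At both ends of this interval, $\tilde v$ has the same value and slope as $v_K$. For $f<f_1$ its second derivative is at most $1+o(1)$. So (6.1) gives $\tilde v\le v_*$ on $[1-1/C_1,f_1]$.

At $f_2$, the value and slope of $v_K$ do not exceed those of $v_*$. For $f>f_2$, the second derivative of $\tilde v$ is at most

$$1+q_0^2-2\theta^4+O(\theta^6)\le\ddot v_*(f_1).$$

Hence $\tilde v\le v_*$ also on $[f_2,G_0+\lambda_0)$.

**(The instance)** Each term of (6.3) is the value of a quadratic program in nonnegative variables, since for $A,a>0$

$$A\,l_+^2=\max_{z\ge0}\Big\{alz-\frac12\,\frac{a^2}{2A}\,z^2\Big\}.$$

For $v_0$ use the $2d$ variables ζ. For the second and third terms use one variable each, with a rational $a=(1+o(1))\sqrt{2A}$, omitting a zero term. Call these at most $2d+2$ variables *small*. Their linear coefficients form a vector $fa^0-c^0$ with $\|a^0\|,\|c^0\|=O(\theta^2)$.

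Divide the fourth term into $\theta^{-2}$ equal parts and the fifth into $\lceil2A_2\theta^{-2}\rceil$ equal parts. Use one variable with $a=\theta$ for each part. The matrix of the whole program is the direct sum of $V_0$ and a diagonal matrix with entries $1+o(1)$.

Now replace each variable $z_j$ of the fourth term by

$$z_j^{\rm new}+\theta^2\cdot(\text{sum of the small variables}),\qquad z_j^{\rm new}\ge0.$$

This restricts the feasible set, so the new value $v$ satisfies $v\le\tilde v$. On $[f_1,f_2]$ the old optimal $z_j$ is at least $\theta/C$, while the added term is $O(\theta^4\sqrt d)=o(\theta)$. Thus $v=\tilde v$ there.

The substitution adds $\theta(f-f_3)$ to the linear coefficient of each small variable. Every variable now has coefficient $\theta(1+o(1))(f-\bar c_i)$, where $\bar c_i=1+o(1)$ or $\bar c_i=f_1$. Rescale the variables to make these coefficients $f-\bar c_i$. The result is the subproblem $Q^f$ of an instance of P, with $f_0=1+o(1)$.

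The substitution matrix differs from $I$ by at most $\theta\sqrt{2d+2}\le2/C_0$ in norm. So the condition number of $V$ is at most

$$\Big(\frac{1+\rho}{1-\rho}\Big)^2\Big(\frac{1+2/C_0}{1-2/C_0}\Big)^2(1+o(1)).$$

Since $\rho<\rho_\kappa$, this is below κ for a large constant $C_0$.

**(The gap)** Put $\varepsilon=\varepsilon_0/(10q_0)$. Take a rational λ within ε of $\lambda_0$, which changes $G$ by at most ε. The derivative of $\lambda_0F(\sqrt{2v})$ at $v=q_0^2/2$ is $1/q_0$. The estimates for $\tilde v$ therefore give the following.

- $G(f)\ge G_0-2\varepsilon$ for every $f>f_0$ outside the interiors of the intervals of satisfying assignments. For $f\ge G_0+\lambda_0$ this follows from $F<1$.
- $G(f)\le G_0-9\varepsilon$ at the midpoints of these intervals.

The numbers $G_0$ and $\lambda_0$ can be computed within ε in time polynomial in $\log(1/\varepsilon)$. Hence one solution of P(κ) decides Φ. For both choices of δ below, the instance is built in time $O((d+N)^a)$ with an absolute exponent $a$.

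**(Parts (a) and (c))** Take $K=2$, so that only the formula network occurs, and $\delta=\eta_\Phi\theta^7\mu^{2D}$. Then $\delta^3=\theta\varepsilon_0$, so (6.2) holds. This is a polynomial reduction from 3-SAT, which proves (a).

For the formula without clauses, $n=O(d)=O(N)$. Each of the $2^N$ intervals contains a local minimizer of $G$ in its interior. Properties (ii) and (iii) give (c).

**(Part (b))** We may assume $\gamma_0\geq0$. Let $0<\beta<1/4$ be rational. Choose ν with $3-2\nu\le1/\gamma+\beta$, then $K=\lceil6/\beta\rceil$, and then η. Since $B=2^{m+2}$, we can take $B$ so large that

$$6K\le2^{\beta m/8},\qquad\mu^{-2}=\eta^{-6}B^{3-2\nu}\le2^{m(1/\gamma+2\beta)}.$$

Put $\delta=2^{-\lceil\beta N\rceil}$. For large $N$,

$$d\le2^{\beta N/7},\qquad\theta^{-7}=O(2^{\beta N/2}),\qquad\Lambda\le2^{(1/\gamma+5\beta)N}.$$

Condition (6.2) holds, because $\delta^{K+1}\le2^{-6N}$ and $1/\gamma+5\beta<6$.

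An algorithm as in (b) would decide Φ in time $2^{(\gamma_0/\gamma+O(\beta))N}$. The constant in $O(\beta)$ depends only on the algorithm, and not on the clause width. For small β this contradicts SETH. □

**Remark:** (1) Restricting the domain of α is suggested at the end of [7]. Parts (a) and (b) remain true when α is confined to any fixed open subinterval of $(1/2,1)$. It suffices to choose $F(q_0)$ in that interval.

(2) Letting κ tend to infinity excludes, under SETH, every exponent below 1/2 for the general problem of [7].

## 7. Algorithm for P

The algorithm rests on the following estimate, whose constant does not depend on $n$.

**Theorem 5.** Let $V$ have condition number at most κ > 1, and let $s_\kappa/2\le s<s_\kappa$. Suppose that $q(f)\le q_I$ on the interval concentric with $I$ and three times as long. If $I$ is divided into $2^j$ equal intervals $J$, then

$$\sum_J\mathrm{gap}\,J\le C(s_\kappa-s)^{-2}\,q_I^2\,2^{-j(1+2s)},$$

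where $C$ depends only on κ.

**Proof:** See Appendices 3 and 4. □

Put $\bar q=\sqrt{2\lceil\log_2\Lambda\rceil}$, so that $1-F(\bar q)\le1/\Lambda$. Call $[a,b]$ *settled* in any of the following cases.

(a) $b-a\le\varepsilon$.

(b) $q(b)\le1/\Lambda$ or $q(a)\ge\bar q$.

(c) $\mathrm{gap}[a,b]\le q(a)/\Lambda$.

Let $\hat z,\hat y$ be the affine interpolants of $z,y$ at $a$ and $b$. Put $\hat q=\sqrt{\hat z'V\hat z}$ and $\hat G=f-\lambda F(\hat q)$.

**[Algorithm]**

**Step 0:** Start with the interval $[f_0+\varepsilon,\ f_0+\varepsilon+\lambda/2]$, and solve $Q^f$ at its ends.

**Step 1:** While some interval is unsettled, bisect it and solve $Q^f$ at its midpoint.

**Step 2:** On each interval of case (c), find a point minimizing $\hat G$ within ε, and solve $Q^f$ there.

**Step 3:** Evaluate $G$ within ε at all points used. Return the least value and terminate.

**Theorem 6.** Run with ε/3 in place of ε, the algorithm solves P(κ) with $O(\Lambda^{\gamma(\kappa)}\log^4\Lambda)$ subproblems and in time $\Lambda^{\gamma(\kappa)}L^{O(1)}$.

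**Proof:** **(Number of subproblems)** Mark the points where $q(f)=2^k/\Lambda$, $k=0,1,\dots$, until this value reaches or exceeds $\bar q$. Call a dyadic interval *clean* if its concentric triple contains no mark. There are $O(\log\Lambda)$ levels of bisection, each with $O(\log\Lambda)$ unclean intervals. So $O(\log^2\Lambda)$ maximal clean intervals occur.

Let $I$ be one of them, not in case (b). Then $q_I/2\le q\le q_I$ on its triple, for some $q_I\le2\bar q$. An unsettled subinterval has gap greater than $q_I/(2\Lambda)$. By Theorem 5, the number of these at depth $j$ below $I$ is at most

$$\min\{2^j,\ X2^{-j(1+2s)}\},\qquad X=C\Lambda\bar q\,(s_\kappa-s)^{-2}.$$

The sum over $j$ is $O(X^{1/(2+2s)})$. Taking $s=s_\kappa-\min(s_\kappa/2,\ 1/\log\Lambda)$ gives the stated count.

**(Time)** Convex quadratic programs with rational data are exactly solvable in polynomial time [9]. The three tests become rational after squaring.

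For Step 2, write $\hat q^2=A(f-f_*)^2+A_0$, with $A>0$ and $A_0\ge0$. The second derivative of $\hat G$ has the sign of $\hat q^2(\hat q^2-A_0)-A_0$, which increases with $|f-f_*|$. So the interval splits into at most three parts, on each of which $\hat G$ is convex or concave. Its Lipschitz constant is at most $1+\lambda\sqrt A$. Root isolation and convex minimization in one variable therefore perform Step 2 in polynomial time per interval.

**(Validity)** The function $G(f)-f$ is nonincreasing, with values in $[-\lambda,-\lambda/2]$. Hence no $f>f_0$ outside the initial interval improves $G(f_0+\varepsilon)$ by more than ε. On a settled interval, $G\ge G(b)-\varepsilon$ in case (a) and $G\ge G(a)-\varepsilon$ in case (b).

In case (c), every $z\ge0$ satisfies $(f\mathbf 1-\bar c)'z\le\hat z'Vz$, since $\hat y\ge0$. Also $(f\mathbf 1-\bar c)'\hat z=\hat q^2-\hat z'\hat y$ and $\hat z'\hat y\le\mathrm{gap}[a,b]/4$. Formula (A-1) of Appendix 1 gives

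$$\hat q\ge q\ge\hat q-\frac{\mathrm{gap}[a,b]}{4q(a)}.$$

Thus $\hat G\le G\le\hat G+\varepsilon$. Some point used is therefore within $2\varepsilon$ of the infimum, and the returned value is within $3\varepsilon$. □

**Remark:** On a basis interval, $z$ is affine and $G=\hat G$, so $G$ has a bounded number of local minimizers there. By Theorem 4(c), a method that visits all solutions of the necessary condition can require $2^{\Omega(n)}$ bases. This conclusion needs no complexity hypothesis.

## 8. Example

If $V=I$, then $z_i(f)=(f-\bar c_i)_+$. There are at most $n$ pieces to the right of $f_0$, and applying Step 2 to each piece of the initial interval solves the problem in polynomial time.

Now allow the eigenvalues of $V$ to lie between 1 and 3. Then

$$s_\kappa=\tfrac13,\qquad\nu_\kappa=\tfrac16,\qquad\gamma=\tfrac38.$$

A block distinguishes $B/4$ assignments and reduces the amplitude by a factor close to $B^{4/3}$. The gap in Theorem 4 is essentially the square of the final amplitude, so $N$ Boolean variables require an accuracy near $2^{-8N/3}$. Time $\Lambda^{3/8}L^{O(1)}$ is attainable, and any smaller exponent would refute SETH.

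Table 1. The exponent γ(κ).

| κ | → 1 | 3 | $3+2\sqrt2$ | $7+4\sqrt3$ | → ∞ |
|---|---|---|---|---|---|
| γ(κ) | → 1/3 | 3/8 | 2/5 | 3/7 | → 1/2 |

## 9. Conclusion

A variable probability level makes Kataoka's problem NP-hard, even with one budget constraint and a covariance matrix arbitrarily close to a multiple of the identity. Under SETH, the condition number determines the exponent of λ/ε exactly.

The lower bounds apply a fortiori to the general polyhedra of [7]. The upper bound was proved only for the budget constraint. The hard instances require exponentially small ε, and they say nothing about typical data.

## Appendix 1 Proofs of Properties (i)–(iv)

(i) Write $p=f\mathbf 1-\bar c$. Strong concavity makes $z$ unique and Lipschitz. Each choice of a complementary support in (3.1) gives an affine solution, valid on an interval. Complementarity gives $p'z=z'Vz$, so $v=q^2/2$. As a maximum of affine functions with a unique continuous maximizer, $v$ is convex and $\dot v=\dot p'z$.

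On each piece $\dot z'\dot y=0$. Hence $\ddot v=\dot p'\dot z=\dot z'V\dot z$, and the Cauchy–Schwarz inequality gives $\ddot v\le\dot p'V^{-1}\dot p$.

(ii) Maximizing along rays gives

$$q(f)=\max\{(f\mathbf 1-\bar c)'z\mid z\ge0,\ z'Vz\le1\}.\tag{A-1}$$

So $q$ is convex and nonnegative, and it vanishes exactly for $f\le f_0$.

(iii) By (A-1), every $x\in S$ satisfies $\bar c'x+q(f)\sqrt{x'Vx}\ge f\mathbf 1'x\ge f$. Equality holds at $x=z/\mathbf 1'z$.

(iv) Replace $V(\dot z(t)-\dot z(u))$ by $\dot y(t)-\dot y(u)$, and use $\dot z'\dot y=0$. The right side becomes $-(z(b)-z(a))'(y(b)-y(a))$, which is the gap by complementarity. □

## Appendix 2 Proof of Property (v)

Write $(1-x)^\nu=\sum_{k\ge0}l_kx^k$, and put $l_k=0$ for $k<0$. The $l_k$ are rational, negative for $k\ge1$, and sum to zero. Their partial sums are

$$\sigma_k=\prod_{i=1}^k\Big(1-\frac\nu i\Big)=\sum_{i>k}|l_i|,\qquad0<\sigma_k\le(k+1)^{-\nu}.$$

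The function $\Psi(t)=\sum_kl_k(t-k)_+$ vanishes for $t\le0$ and has slope $\sigma_k$ on $(k,k+1)$. So $0\le\Psi(t)\le2t^{1-\nu}$ for $t\ge0$. Let $w$ have the $4B$ components

$$\Psi(t-j)-\Psi(j-t)\quad(-B\le j\le2B),\qquad\sigma_B\,(t-j)\quad(1\le j\le B-1).$$

The absolute value of each lies between $\sigma_{2B}\,\mathrm{dist}(t,\mathbb Z)$ and $4B^{1-\nu}$. In particular $\|w\|\le8M$.

For a piecewise affine vector function $a$, let $J_a$ be the matrix whose $k$th column is the jump of $\dot a$ at $k$, for $1\le k\le B-1$. Let $T_\pm$ be the convolution operators on $\ell^2(\mathbb Z)$ with entries $l_{k-j}\pm l_{j-k}$. Their symbols have moduli $2\,\mathrm{Re}(1-e^{i\vartheta})^\nu$ and $2|\mathrm{Im}(1-e^{i\vartheta})^\nu|$, respectively. Since $|\arg(1-e^{i\vartheta})^\nu|\le\pi\nu/2$, every $x\in\mathbb R^{B-1}$, extended by zero, satisfies

$$\|J_wx\|\le\|T_-x\|\le\tan\frac{\pi\nu}2\,\|T_+x\|.$$

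The vector $J_hx$ is the second difference of $x$, and $|1-e^{i\vartheta}|^2\le6\,\mathrm{Re}(1-e^{i\vartheta})^\nu$. Hence $\|J_hx\|\le3\|T_+x\|$.

The vector $J_{|w|}x$ consists of the components $-B\le j\le2B$ of $T_+x$, followed by $2\sigma_Bx$. The omitted components of $T_+x$ involve only entries with $|j-k|>B$. By Young's inequality their norm is at most $2\sigma_B\|x\|$. Therefore

$$\|J_{|w|}x\|\ge\|T_+x\|.$$

Define $W_0$ and $Z$ on the range of $J_{|w|}$ by $W_0J_{|w|}=J_w$ and $ZJ_{|w|}=J_h$, and as zero on its orthogonal complement. They are rational and have the required norms. The derivatives of $w-W_0|w|$ and $h-Z|w|$ have no jumps, so both functions are affine. □

## Appendix 3 An Inequality for Complementary Functions

Let $0<s<1/2$ and $\sigma=1+s$. With $\mathcal F$ the Fourier transform, put

$$\langle a,b\rangle=\frac1{2\pi}\int|\xi|^{2\sigma}\mathcal Fa(\xi)\,\mathcal Fb(-\xi)\,d\xi,\qquad\|a\|_\sigma^2=\langle a,a\rangle.$$

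Let $a,b\ge0$ be continuous, piecewise smooth and compactly supported, with $ab=0$. Suppose that $\{a>0\}$ and $\{b>0\}$ are finite unions of intervals. We prove

$$\langle a,b\rangle\le\sin(\pi s)\,\|a\|_\sigma\|b\|_\sigma.\tag{A-2}$$

The kernel formula below appears in [13]. The Hardy inequality and its transfer to an interval follow the ideas of [1, 5, 10].

Write $a+b=\sum_Ia_I$, where $I$ runs over the components of $\{a>0\}$ and $\{b>0\}$. Each $\mathcal Fa_I$ is $O(\xi^{-2})$, so $a_I\in H^\sigma$. By contracting $a_I$ toward the midpoint of $I$ and mollifying, we may assume $0\le a_I\in C_c^\infty(I)$.

For test functions and $-1/2<\sigma<0$, the Riesz formula is

$$\langle a,b\rangle=k_\sigma\iint\frac{a(t)b(u)}{|t-u|^{1+2\sigma}}\,dt\,du,\qquad k_\sigma=-\frac{\Gamma(1+2\sigma)\sin\pi\sigma}\pi.\tag{A-3}$$

For disjoint supports it extends analytically to $\sigma=1+s$, where $k_\sigma=\Gamma(1+2\sigma)\sin(\pi s)/\pi>0$. In particular,

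$$\sum_I\|a_I\|_\sigma^2\le\|a\|_\sigma^2+\|b\|_\sigma^2.\tag{A-4}$$

For $I=(t_1,t_2)$, put

$$m(t)=\frac{t-t_1}{t_2-t},\qquad d_I(t)=\frac{|m(t)|}{\dot m(t)}=\frac{|t-t_1|\,|t-t_2|}{t_2-t_1}.$$

Then $(m(t)-m(u))^2=\dot m(t)\dot m(u)(t-u)^2$. Define $\tilde a\in C_c^\infty(0,\infty)$ by $\tilde a(m(t))=\dot m(t)^{\sigma-1/2}a_I(t)$. A change of variables in (A-3) gives $\langle\tilde a,\tilde a\rangle=\langle a_I,a_I\rangle$ for $-1/2<\sigma<0$. Both sides are analytic for $\mathrm{Re}\,\sigma>-1/2$, so equality also holds at $\sigma=1+s$.

Let $e$ be the Riemann–Liouville derivative of $\tilde a$ of order σ. Then $\|e\|_{L^2}=\|\tilde a\|_\sigma$ and

$$x^{-\sigma}\tilde a(x)=\frac1{\Gamma(\sigma)}\int_0^1(1-t)^{\sigma-1}e(tx)\,dt.$$

By Minkowski's inequality, the $L^2$ norm of the left side is at most $\sqrt\pi\,\|e\|_{L^2}/\Gamma(\sigma+\frac12)$. Returning to $I$, we obtain

$$\frac{\Gamma(\sigma+\frac12)^2}\pi\int_Ia_I^2\,d_I^{-2\sigma}\le\|a_I\|_\sigma^2.\tag{A-5}$$

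For $t\in I$, the substitution $x=-m(u)$ and the beta integral give

$$\int_{\mathbb R\setminus I}\frac{d_I(u)^{\sigma-1/2}}{|t-u|^{1+2\sigma}}\,du=\frac{\Gamma(\sigma+\frac12)^2}{\Gamma(1+2\sigma)}\,d_I(t)^{-\sigma-1/2}.\tag{A-6}$$

If $u$ lies in another component $J$, then $d_J(u)\le\mathrm{dist}(u,I)\le d_I(u)$. Put $\omega=d_I^{\sigma-1/2}$ on each $I$, and insert

$$2a(t)b(u)\le a(t)^2\frac{\omega(u)}{\omega(t)}+b(u)^2\frac{\omega(t)}{\omega(u)}$$

into (A-3). Using (A-6), (A-5) and (A-4) in turn gives

$$2\langle a,b\rangle\le\sin(\pi s)\,(\|a\|_\sigma^2+\|b\|_\sigma^2).$$

Rescaling $a$ and $b$ yields (A-2). □

## Appendix 4 Proof of Theorem 5

Rescale $z$, $y$ and the parameter so that $I=[-1,1]$, $q_I=1$, and the eigenvalues of $V$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $y=Vz-p$ with $p$ affine. Since $v$ is convex and $0\le v\le1/2$ on $[-3,3]$, Property (i) gives $\int_{-2}^2\dot z'V\dot z\le1$. Consequently $M_i=\max_{[-2,2]}|(Vz)_i|$ satisfies

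$$\sum_iM_i^2\le C\int_{-2}^2(\|Vz\|^2+\|V\dot z\|^2)\le C.$$

Fix a smooth χ ≥ 0 which equals one on $I$ and is positive exactly on $(-\frac32,\frac32)$. Let $\mathcal K$ be the set of indices $i$ for which $\chi z_i$ is not identically zero.

For $i\in\mathcal K$, the affine function $M_i-p_i$ is nonnegative on $[-2,2]$. It is at most $2M_i$ at some point of $(-\frac32,\frac32)$, because $y_i$ vanishes at such a point. So both coefficients of $p_i$ are $O(M_i)$. Extending the norm of Appendix 3 to vectors by summing squares, we get $\|\chi p_{\mathcal K}\|_\sigma\le C$.

Put $A=\chi z_{\mathcal K}$, and let $V_1$ be the principal submatrix of $V$ on $\mathcal K$. Then $\chi y_{\mathcal K}=V_1A-\chi p_{\mathcal K}$. The matrix $(\kappa^{1/2}+\kappa^{-1/2})V_1-I-V_1^2$ is positive semidefinite, and $\sin\pi s_\kappa=2\sqrt\kappa/(1+\kappa)$. Hence

$$\langle A,V_1A\rangle\ge\sin(\pi s_\kappa)\,\|A\|_\sigma\|V_1A\|_\sigma.$$

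On the other hand, (A-2) applied to each pair $\chi z_i,\chi y_i$ gives

$$\langle A,V_1A\rangle\le\sin(\pi s)\,\|A\|_\sigma\|V_1A\|_\sigma+2\|A\|_\sigma\|\chi p_{\mathcal K}\|_\sigma.$$

Since $s_\kappa<1/2$, these imply $\|A\|_\sigma\le C/(s_\kappa-s)$. By Plancherel's theorem, uniformly for $s_\kappa/2\le s<s_\kappa$,

$$\int_I\!\int_I\frac{\|\dot z(t)-\dot z(u)\|^2}{|t-u|^{1+2s}}\,dt\,du\le C\|A\|_\sigma^2\le C(s_\kappa-s)^{-2}.$$

The squares $J\times J$ do not overlap, and $|t-u|\le2^{1-j}$ on each of them. Property (iv) now gives the theorem. □
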